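# PHASE RECONSTRUCTION THROUGH AN ASYMMETRIC APERTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G[\phi]=|\widehat{fe^{i\phi}}|^2$ be the far-field intensity of a phase $\phi$ on a bounded convex planar aperture, where $f$ is smooth and positive up to the boundary. Central symmetry destroys the injectivity of $G$ and of its linearization. We ask whether removing the symmetry restores it, and find that the answer depends on the regularity of the boundary. Assume that the asymmetry is visible on the rim; for $f\equiv1$ and a piecewise analytic boundary, this means only that the aperture has no center of symmetry. Then at every smooth phase the linearization has a finite-dimensional null space in $L^2$. Suppose also that the boundary is not $C^\infty$, and does not consist of two parallel sides joined by two smooth transversal arcs. Then every smooth phase is determined among smooth phases up to a constant, and the smooth null vectors are constant. Both exceptions are necessary when $f$ is arbitrary. Even for $f\equiv1$, there are analytic, strictly convex apertures without a center of symmetry on which a small nonconstant analytic phase and its negative produce the same intensity.

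**Short title** *Phase reconstruction through an asymmetric aperture*

## 1. Introduction

A wave that leaves an aperture $\Omega$ with amplitude $f$ and phase $\phi$ has far-field intensity $G[\phi]=|\widehat{fe^{i\phi}}|^2$. Recovering $\phi$ from $f$ and $G[\phi]$ is a basic task in optical design and wavefront sensing. In his study of the least-squares formulation, Dobson [8] observed that if $f$ is even and $\phi$ is odd, the linearization $DG[\phi]$ annihilates every even perturbation. He set aside the problem of finding conditions under which $DG[\phi]$ is injective. The nonlinear form of his observation is that $\phi(x)$ and $-\phi(-x)$ have the same intensity when $f$ is even.

The accepted remedy is to make the aperture asymmetric. Martinache [16] built a wavefront sensor on this idea, and checked numerically that a discretized linearization has full rank. Chimitt, Almuallem, Guo and Chan [6] showed that an asymmetric pupil gives uniqueness almost surely in a discrete model. These results do not cover every phase, and they do not address the continuous problem.

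In this paper we ask which asymmetric convex apertures determine *every* smooth phase. Under an asymmetry condition on the rim, a single failure of smoothness of the boundary is enough, apart from one explicit family of shapes. For example, a uniformly lit half disc determines every smooth phase among smooth phases. So does a triangle whose corners are rounded by circular arcs. On the other hand, some uniformly lit analytic ovals with no center of symmetry do not. To our knowledge these are the first uniqueness results for all smooth phases on curved apertures, and the first counterexample with a smooth phase on a clear asymmetric convex aperture.

Several of our tools have precedents.

* For discrete images, Brames [3] obtained uniqueness from convex supports without parallel sides.
* In one dimension, the behavior of a function at the ends of its support is known to restrict the flipping of complex zeros [15]. Klibanov [14] proved a two-dimensional uniqueness theorem under additional hypotheses on the unknown function.
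* Bianchi [1] used the relation between complex zeros and opposite curvatures in the covariogram problem.
* Novikov and Xu [17] constructed functions with equal Fourier moduli from a differential operator and its adjoint. In [18] they obtained equal moduli in both domains, using disjoint translates. Section 3 shows that an asymmetric rim admits only ambiguities of the differential kind.
* Our treatment of corners extends, from circles to arbitrary algebraic curves, an idea familiar from the Pompeiu problem [4] and from nonradiating sources [2].
* The counterexamples follow work on Schiffer-type problems: bifurcation from radial solutions [9], conformal transplantation to the disc [7,20], and the use of nearly coincident Bessel zeros [5].

Section 2 states the problem and the asymmetry condition. Section 3 shows that every ambiguity is given by a rational Fourier multiplier, and deduces that the null space is finite-dimensional. Section 4 contains the uniqueness theorem, its converse, and a condition for injectivity of $DG[\phi]$ on all of $L^2$ modulo constants. Section 5 gives counterexamples with Gaussian and with uniform illumination. Two asymptotic estimates are proved in the Appendix.

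## 2. The phase reconstruction problem

Throughout, $\Omega\subset\mathbb R^2$ is bounded, open and convex. A *side* is a maximal segment in $\partial\Omega$. A *corner* is a boundary point whose tangent cone is not a half-plane; all other boundary points are *regular*. A function on $\bar\Omega$ is *smooth* if it is the restriction of a function in $C^\infty(\mathbb R^2)$. The *illumination* $f$ is smooth and positive on $\bar\Omega$.

For a smooth real phase $\phi$, put

$$u=fe^{i\phi}\chi_\Omega,\qquad U(\zeta)=\hat u(\zeta)=\int u(x)e^{-ix\cdot\zeta}\,dx,\qquad \zeta\in\mathbb C^2 .$$

On $\mathbb R^2$ we have

$$G[\phi]=|U|^2,\qquad DG[\phi](h)=-2\,\mathrm{Im}\big(\bar U\,\widehat{hu}\big).\tag{1}$$

The operator $DG[\phi]$ is bounded from real $L^2(\Omega)$ to $L^2(\mathbb R^2)$. Its null space $\mathcal K[\phi]$ contains the constants. We write $D=-i\nabla$ and $Q^*(\zeta)=\overline{Q(\bar\zeta)}$.

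For a unit vector $\theta$, let $a=\min_{\bar\Omega}x\cdot\theta$, and let $F_\theta$ be the face on which the minimum is attained. Let $\ell_\theta(s)$ be the length of the chord $\{x\cdot\theta=a+s\}$. Define

$$S(\theta)=\int_{F_\theta}f^2\,ds,\qquad c(\theta)=f(x_\theta)\lim_{s\downarrow0}\frac{\ell_\theta(s)}{\sqrt s}.$$

The second quantity is defined when $F_\theta$ is a point $x_\theta$ and the limit exists and is finite. At a $C^2$ point with radius of curvature $\rho$, it equals $f(x_\theta)\sqrt{8\rho}$. It is zero when $\theta$ is interior to the cone of inner normals at a corner.

We say that *the rim is asymmetric* if at least one of the following holds:

* **(a)** $c(\theta)$ and $c(-\theta)$ are defined and different for uncountably many $\theta$;
* **(b)** $S(\theta)\ne S(-\theta)$ for two linearly independent vectors $\theta$.

LEMMA 2.1. *Let $f\equiv1$. Suppose that $\partial\Omega$ consists of finitely many segments and finitely many arcs that are $C^2$ with positive curvature in their interiors. (This includes every piecewise analytic convex boundary.) Then the rim is asymmetric if and only if $\Omega$ has no center of symmetry.*

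*Proof.* The image of arc length under the inner normal map is

$$\tfrac18c(\theta)^2\,d\theta+\sum S(\theta)\delta_\theta .$$

This measure has barycenter zero and determines $\Omega$ up to translation. If (a) fails, its absolutely continuous part is even, so $\sum S(\theta)\theta=0$. If (b) also fails, at most one pair $\pm\theta$ is unbalanced, and the last identity shows that none is. The measure is then even, so $\Omega$ is a translate of $-\Omega$. The converse is clear. □

Some regularity of the phases is indispensable. Let $f\equiv1$ and $d=\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega)$. The functions $(\partial_1\pm i\partial_2)d$ have modulus $\chi_\Omega$ almost everywhere and have equal Fourier moduli, but they are not proportional. Thus no aperture determines all measurable phases.

## 3. The structure of ambiguities

We treat the linear and nonlinear problems together.

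LEMMA 3.1. *Assume that the rim is asymmetric and $\phi$ is smooth. Let $v$ be either*

*(i) $fe^{i\psi}\chi_\Omega$, where $\psi$ is smooth and $G[\psi]=G[\phi]$, or*

*(ii) $hu$, where $h\in\mathcal K[\phi]$.*

*Then $Q=\hat v/U$ is a rational function on $\mathbb C^2$.*

*Proof.* By (1), $QQ^*=1$ in case (i), and $Q=Q^*$ in case (ii).

*Step 1: a lower bound on lines.* Write $x=(a+s)\theta+y\theta^\perp$, so that $\Omega=\{0<s<b,\ p(s)<y<q(s)\}$ with $p$ convex and $q$ concave. Fix a real $t$, and consider the line $\zeta=z\theta+t\theta^\perp$. Put $\tau=iz$. The function $\Lambda(s)=\int_{p(s)}^{q(s)}ue^{-ity}dy$ is absolutely continuous on $[0,b]$, and

$$\tau e^{a\tau}U=\Lambda(0)-\Lambda(b)e^{-b\tau}+\int_0^b\Lambda'(s)e^{-s\tau}ds.\tag{2}$$

We shall find uncountably many lines on which, for some $\gamma>0$,

$$|e^{a\tau}U|\ge\gamma|\tau|^{-3/2}\qquad\text{for all large }\tau\text{ with }\operatorname{Re}\tau\ge0,\tag{3}$$

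and on which, in case (i), $\hat v$ satisfies the same bound.

Suppose that (a) holds. Take $t=0$ and $c(\theta)>c(-\theta)$. Then $\Lambda(0)=\Lambda(b)=0$ and

$$\Lambda'=u(s,q)q'-u(s,p)p'+\int_p^q\partial_su\,dy .$$

Since $\ell_\theta=q-p$ is concave, $\sqrt s\,\ell_\theta'$ tends to half the limit of $\ell_\theta/\sqrt s$. The functions $q'$ and $-p'$ are decreasing and bounded below on $(0,b/2]$, so each is $O(s^{-1/2})$. It follows that $\sqrt s\,\Lambda'(s)\to A$, where $|A|=c(\theta)/2$, and that the variation of $\Lambda'$ on $[s,b/2]$ is $O(s^{-1/2})$.

For imaginary $\tau$, split $\int_0^{b/2}$ at $s=M/|\tau|$. Use dominated convergence on the first part and integrate by parts on the second. Letting $|\tau|\to\infty$ and then $M\to\infty$, we get

$$\tau^{1/2}\int_0^{b/2}\Lambda'e^{-s\tau}ds\to A\sqrt\pi .$$

The same argument applies at $s=b$. Hence

$$H(\tau)=(1+\tau)^{1/2}\int_0^b\Lambda'e^{-s\tau}ds-A\sqrt\pi$$

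satisfies $\limsup|H|\le c(-\theta)\sqrt\pi/2$ at infinity on the imaginary axis. By the Phragmén–Lindelöf principle, $H$ is bounded in the right half-plane. By the Poisson formula, the same upper limit holds at infinity in the closed half-plane. Since $c(-\theta)/2<|A|$, this proves (3), and it does so for every smooth phase.

Suppose that (b) holds, and take $S(\theta)>S(-\theta)$. The integral in (2) tends to zero uniformly in $\operatorname{Re}\tau\ge0$. Write $E_+(t)=\Lambda(0)$ and $E_-(t)=\Lambda(b)$. These are analytic in $t$, and $\int|E_\pm|^2dt=2\pi S(\pm\theta)$. Thus $|E_+|>|E_-|$ on some interval of values of $t$, and (3) holds there.

In case (i), let $\tilde E_\pm$ be the corresponding functions for $v$. For imaginary $\tau$, the periodic functions $|E_+-E_-e^{-b\tau}|$ and $|\tilde E_+-\tilde E_-e^{-b\tau}|$ are asymptotically equal, hence equal. Comparing their extreme values gives

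$$\{|\tilde E_+|,|\tilde E_-|\}=\{|E_+|,|E_-|\}\qquad\text{for each }t.$$

By analyticity, $|\tilde E_+|^2$ is identically equal to $|E_+|^2$ or to $|E_-|^2$. The integrals exclude the second possibility. So $|\tilde E_\pm|=|E_\pm|$, and $\hat v$ satisfies (3) on the same lines.

*Step 2: $Q$ is rational on these lines.* We have $|e^{a\tau}\hat v|\le\|v\|_1$ for $\operatorname{Re}\tau\ge0$. Thus $Q=O(|z|^{3/2})$ for large $z$ in the closed lower half-plane. In case (i), $1/Q$ satisfies the same bound. The identity $Q=Q^*$ or $Q=1/Q^*$ extends the bound on $Q$ to the upper half-plane. A meromorphic function with this growth is rational.

*Step 3: $Q$ is rational.* Under (a), use coordinates $\zeta=(z,\mu z)$. There is an $n$ such that, for infinitely many $\mu$, the equation $P\hat v=BU$ has a nonzero solution in polynomials $P,B$ in $z$ of degree at most $n$. Expansion in powers of $z$ turns this equation into a homogeneous linear system in $2n+2$ unknowns, with coefficients polynomial in $\mu$. Its maximal minors vanish for infinitely many $\mu$, hence identically. It therefore has a nonzero solution over $\mathbb C(\mu)$, and $Q$ is rational.

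Under (b), write $\zeta=z_1\theta_1+z_2\theta_2$, using the two given directions. Choose $n$ such that, for uncountably many $d$, $Q(\cdot,d)=q_d/p_d$ with polynomials of degree at most $n$. Choose $2n+1$ values $c_j$ for which $U(c_j,\cdot)\not\equiv0$ and $Q(c_j,\cdot)$ is rational. Linear algebra over $\mathbb C(z_2)$ gives polynomials $P,B$, not both zero and of degree at most $n$ in $z_1$, with $B=PQ$ on the lines $z_1=c_j$.

For all but countably many $d$, every $U(c_j,d)$ is nonzero. The polynomial $P(\cdot,d)q_d-B(\cdot,d)p_d$ then has $2n+1$ roots, so it vanishes. Hence $P\hat v=BU$ on uncountably many lines $z_2=d$, and therefore everywhere. □

From now on we write $Q=B/P$ in lowest terms, so that

$$P\hat v=BU.\tag{4}$$

Coprime polynomials in two variables have finitely many common zeros. Hence $U$ vanishes on the curve $P=0$.

THEOREM 3.2. *If the rim is asymmetric and $\phi$ is smooth, then $\mathcal K[\phi]$ is finite-dimensional. Modulo constants, at most countably many smooth phases have intensity $G[\phi]$.*

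*Proof.* The zero set of $U$ has at most countably many irreducible components. So there are only countably many possibilities for $P$, up to scalars. Fixing $P$ and a bound on $\deg B$ confines $h$ to a finite-dimensional space. The Banach space $\mathcal K[\phi]$ is thus a countable union of finite-dimensional subspaces, and Baire's theorem shows that it is finite-dimensional.

In the nonlinear case, $BB^*=PP^*$ forces $B$ to be a scalar multiple of $P^*$. So $P$ determines $v$ up to a constant factor. □

## 4. Uniqueness and the regularity of the boundary

Call $\Omega$ an *oval* if $\partial\Omega$ is a $C^\infty$ curve. Call it a *barrel* if, in suitable orthonormal coordinates,

$$\Omega=\{0<x_2<b,\ g_1(x_2)<x_1<g_2(x_2)\},\qquad g_1,g_2\in C^\infty[0,b],\quad g_1<g_2\text{ on }[0,b].$$

A barrel has two parallel sides and exactly four corners. The polygonal barrels are the trapezoids, including the parallelograms.

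Let $P$ be a polynomial of degree $n\ge1$, with principal part $P_n$. A side or regular boundary point is *characteristic* if its normal $\nu$ satisfies $P_n(\nu)=0$.

LEMMA 4.1. *Let $w$ be smooth, and suppose that $P(D)(w\chi_\Omega)\in L^2(\mathbb R^2)$.*

*(i) All derivatives of $w$ of order less than $n$ vanish at each corner and at each noncharacteristic regular point.*

*(ii) If $P(D)w\neq0$ at a corner with tangent directions $e_1,e_2$, then $P_n(\zeta)$ is a constant times a product of powers of $\zeta\cdot e_1$ and $\zeta\cdot e_2$.*

*Proof.* Put the point at the origin, and let $C$ be its tangent cone. The function $g=P(D)(w\chi_\Omega)$ equals $\chi_\Omega P(D)w$ almost everywhere.

Suppose that the first nonzero Taylor term $q$ of $w$ has degree $k\le n$. Then $\epsilon^{-k}(w\chi_\Omega)(\epsilon x)\to q\chi_C$ locally in $L^1$. Rescaling the equation gives

$$P_n(D)(q\chi_C)=\lim_{\epsilon\to0}\epsilon^{n-k}g(\epsilon x)=\begin{cases}0,&k<n,\\ (P(D)w)(0)\,\chi_C,&k=n.\end{cases}\tag{5}$$

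If $C$ is a noncharacteristic half-plane, the first alternative contradicts Holmgren's theorem.

If $C$ is a proper cone, take Laplace transforms in coordinates in which $C$ is a quadrant. The transform of $q\chi_C$ is $\tilde q(\eta)(\eta_1\eta_2)^{-k-1}$, with $\tilde q$ a nonzero polynomial. So the first alternative is again impossible, which proves (i).

Under the hypothesis of (ii), we must have $k=n$. Then (5) shows that $P_n$ divides $(\eta_1\eta_2)^n$. □

Every boundary contains a corner or a noncharacteristic regular point, and $u$ does not vanish on $\bar\Omega$. By (i), $B(D)u\notin L^2$ for any nonconstant polynomial $B$. Therefore, *if the denominator $P$ in* (4) *is constant, so is $Q$.*

The next theorem is our main uniqueness result.

THEOREM 4.2. *Assume that the rim is asymmetric and that $\Omega$ is neither an oval nor a barrel. Let $\phi$ be smooth.*

*(i) If $\psi$ is smooth and $G[\psi]=G[\phi]$, then $\psi-\phi$ is constant.*

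*(ii) Every smooth element of $\mathcal K[\phi]$ is constant. Moreover, there is an $s$, which may depend on $\phi$, such that $\mathcal K[\phi]\cap H^s(\Omega)$ consists of the constants.*

*Proof.* Let $v$ be as in Lemma 3.1, and assume that it is smooth on $\bar\Omega$. We must show that $Q$ is constant. Otherwise $n=\deg P\ge1$.

*Step 1: a smooth potential.* The function $U/P=\hat v/B$ is holomorphic off a finite set, hence entire. By Malgrange's division theorem [12, Theorem 7.3.2], it is the Fourier transform of a distribution $w$ supported in $\bar\Omega$. Thus

$$P(D)w=u,\qquad B(D)w=v.$$

The inequality $\|g\|_2\le C\|P(D)g\|_2$ holds for test functions supported in a fixed ball [12, §10.3]. Applied to mollifications of $w$, it gives $w\in L^2$.

Since $P$ and $B$ are coprime, the ideal they generate contains polynomials $p_1(\zeta_1)$ and $p_2(\zeta_2)$ of positive degrees $d_1,d_2$. In $\Omega$, each $p_j(D_j)w$ therefore agrees with a smooth function. The vector $Y=(\partial_1^k\partial_2^lw)_{k<d_1,\,l<d_2}$ satisfies

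$$\partial_jY=A_jY+F_j\qquad\text{in }\Omega,$$

with commuting constant matrices $A_j$ and smooth $F_j$. So the gradient of $e^{-x_1A_1-x_2A_2}Y$ is smooth up to the boundary. All derivatives of $w$ are then bounded in the convex set $\Omega$, and $w|_\Omega$ extends to a smooth function. We denote this function again by $w$. It satisfies the hypothesis of Lemma 4.1, and $P(D)w=fe^{i\phi}\ne0$ on $\bar\Omega$.

*Step 2: the noncharacteristic boundary is smooth.* There are finitely many characteristic sides. If there are none, let $\Gamma=\partial\Omega$. Otherwise, let $\Gamma$ be any nondegenerate closed arc left after their relative interiors are removed.

Noncharacteristic regular points are dense in $\Gamma$. By Lemma 4.1(i) and continuity, all derivatives of $w$ of order less than $n$ vanish on $\Gamma$. Hence $P_n(D)w\ne0$ on $\Gamma$. At each point of $\Gamma$, some derivative of order $n-1$ therefore has nonzero gradient, and its zero set is locally a smooth curve containing $\Gamma$. Thus $\Gamma$ is $C^\infty$, up to and including its endpoints.

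Along $\Gamma$ we have $P_n(D)w=(-i)^nP_n(\nu)\,\partial_\nu^nw$. So $P_n(\nu)\neq0$ on $\Gamma$, again including the endpoints.

*Step 3: the shape.* If there is no characteristic side, $\Omega$ is an oval. Suppose that there is one, and call it $\Sigma$. The boundary consists of finitely many pieces, each a characteristic side or a smooth noncharacteristic arc. Every junction of two pieces is a corner.

By Lemma 4.1(ii), one of the two tangents at each junction is parallel to $\Sigma$. The corresponding piece must be a side. Thus every junction is an endpoint of a side parallel to $\Sigma$.

Consider the supporting line opposite to $\Sigma$. It meets $\partial\Omega$ either at a junction or at an interior point of a piece, whose tangent there is characteristic. In both cases the line contains a side $\Sigma'$. The only junctions are then the four endpoints of $\Sigma$ and $\Sigma'$. The two remaining pieces are smooth and nowhere parallel to $\Sigma$. So $\Omega$ is a barrel.

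Both conclusions contradict the hypothesis. This proves (i) and the first part of (ii). Finally, the finite-dimensional spaces $\mathcal K[\phi]\cap H^s$ decrease as $s$ increases. They eventually equal their intersection, which consists of smooth functions. □

By Lemma 2.1, the theorem applies with $f\equiv1$ to every piecewise analytic convex aperture that has no center of symmetry and is neither an oval nor a barrel.

It also has a consequence for least squares. Restrict $\frac12\|G[\phi]-G[\phi_*]\|_2^2$ to a finite-dimensional space of smooth phases that contains $\phi_*$ and no nonzero constant. Under the hypotheses of the theorem, $\phi_*$ is the only global minimizer and the Hessian there is positive definite. Newton's method then converges locally quadratically without regularization.

A slightly stronger geometric hypothesis gives injectivity on all of $L^2$ modulo constants, which is the property asked about in [8].

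THEOREM 4.3. *Assume that the rim is asymmetric, and that $\Omega$ has a corner and no two parallel sides. Then $\mathcal K[\phi]$ consists of the constants for every smooth $\phi$.*

*Proof.* By Lemma A.1, $U$ vanishes on no algebraic curve. So $P$ in (4) is constant, and hence so is $Q$. □

Examples with $f\equiv1$ are triangles, the Reuleaux triangle, and any disc cut off by a chord.

We next show that Theorem 4.2 identifies exactly the right class of shapes.

THEOREM 4.4. *Let $\Omega$ be any oval or barrel. There is an illumination with asymmetric rim for which $\mathcal K[0]$ contains a nonconstant smooth function. There is also an illumination with asymmetric rim for which $G[\phi]=G[-\phi]$ for some nonconstant smooth $\phi$.*

*Proof.* For an oval, let $A=\Delta$ and let $d$ be a smooth defining function, positive in $\Omega$. For a barrel, let $A=\partial_1^2$ and $d=(x_1-g_1)(g_2-x_1)$. Put $w=\alpha d^2$, with $\alpha$ smooth and positive.

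We have $Aw>0$ on $\{d=0\}$. Therefore $f=(A+\lambda)w$ is positive on $\bar\Omega$ when $\lambda$ is large. Also $(A+\lambda)(w\chi_\Omega)=f\chi_\Omega$. The symbol of $A+\lambda$ is real, so $w/f$ is a nonconstant element of $\mathcal K[0]$.

The positive values of $f$ on $\{d=0\}$ can be prescribed freely through $\alpha$. This allows us to make the rim asymmetric, as follows.

* If the boundary has a curved part, Sard's theorem gives an interval of directions on which $c(\theta)>0$ and $c(\pm\theta)$ are defined and continuous. Taking $\alpha$ large near one such point $x_\theta$ gives (a).
* For a trapezoid that is not a parallelogram, (b) is automatic.
* For a parallelogram, make $f$ larger on the left side than on the right at each height. Then multiply $w$ by a positive function of $x_2$ to unbalance the other two sides.

Finally, the functions $(A+\lambda\pm i\epsilon)(w\chi_\Omega)$ have equal Fourier moduli. They equal $f_\epsilon e^{\pm i\phi}\chi_\Omega$, where

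$$f_\epsilon=(f^2+\epsilon^2w^2)^{1/2},\qquad \phi=\arctan(\epsilon w/f).$$

For small $\epsilon>0$ the rim remains asymmetric. □

## 5. Examples with prescribed illumination

In Theorem 4.4 the illumination was fitted to the aperture. We now show that failure also occurs for a Gaussian beam and for a clear aperture. Both examples come from the overdetermined problem

$$\Delta w=N(t,|x|^2,w)\ \text{ in }\Omega,\qquad w=|\nabla w|=0\ \text{ on }\partial\Omega.\tag{6}$$

Let $\mathbb D$ denote the unit disc.

LEMMA 5.1. *Let $m\ge3$ be odd, and let $I$ be a compact interval. For $t\in I$, let $w_t$ be a radial solution of* (6) *on the disc of radius $R_t$, with $R_t$ and $w_t(0)$ continuous in $t$. Assume that $N$ is real analytic near the graphs of these solutions, and that $N(t,R_t^2,0)\ne0$. Let $\psi_k(r,t)$, with $\psi_k\sim r^k$ as $r\to0$, solve*

$$\psi''+r^{-1}\psi'-k^2r^{-2}\psi=N_w(t,r^2,w_t)\,\psi .$$

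*Suppose that $\psi_k(R_t,t)\ne0$ on $I$ for $k=0,2m,3m,\dots$, and that $\psi_m(R_t,t)$ has opposite signs at the two ends of $I$.*

*Then for every small $\epsilon>0$ there is an interior point $t$ of $I$ for which* (6) *has a solution $w$ on $\Omega=\Phi(\mathbb D)$. Here $\Phi$ is conformal, has real Taylor coefficients, and satisfies*

$$\Phi(z)=R_tz+\epsilon z^{m+1}+o(\epsilon)\quad\text{in }C^2(\bar{\mathbb D}).\tag{7}$$

*The boundary is analytic, has positive curvature, and has no center of symmetry. The function $w$ is analytic up to the boundary, and $w(\Phi(z))=w_t(R_tz)+O(\epsilon)$ uniformly.*

*Proof.* We work with real functions on $\mathbb D$ that are invariant under complex conjugation and under rotation by $2\pi/m$. The unknowns are $W\in H^6\cap H^2_0$ and a harmonic function $q\in H^4$. Define the holomorphic function $\Phi\in H^5$ by $\Phi(0)=0$, $\Phi'(0)>0$ and $|\Phi'|^2=e^q$. With $W=w\circ\Phi$, problem (6) becomes

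$$\mathcal F(t,W,q):=\Delta W-e^qN(t,|\Phi|^2,W)=0\quad\text{in }H^4 .$$

The map $\mathcal F$ is smooth near the radial solutions. Let $\mathcal L$ be its derivative in $(W,q)$ at such a solution, and write $R=R_t$.

*The operator $\mathcal L$ is Fredholm of index zero.* For a constant $c\ne0$, the map $(\dot W,\dot q)\mapsto\Delta\dot W-c\dot q$ is an isomorphism onto $H^4$. Its inverse is found by solving the Dirichlet problem for $\Delta^2$. Take $c=R^2N(t,R^2,0)$. Then $\mathcal L$ differs from this map by compact terms in $\dot W$ and $\dot\Phi$, and by a smooth multiple of $(1-|z|^2)\dot q$. The last term is compact too: the function $(1-|z|^2)\dot q$ vanishes on the boundary and its Laplacian lies in $H^3$, so it lies in $H^5$.

*Angular modes.* The operator $\mathcal L$ preserves each mode $\cos k\vartheta$. In this mode $\dot\Phi=\gamma z^{k+1}$, with $\gamma$ real. Put

$$\Psi=\dot W-\gamma\, w_t'(Rr)\,r^{k+1}\cos k\vartheta .$$

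Since $w_t\circ\Phi$ satisfies the differential equation for every nearby $\Phi$, we have

$$\mathcal L(\dot W,\dot q)=\Delta\Psi-R^2N_w\Psi,\qquad \Psi|_{r=1}=0,\qquad \partial_r\Psi|_{r=1}=-\gamma RN(t,R^2,0)\cos k\vartheta.\tag{8}$$

By hypothesis, $\mathcal L$ is therefore injective in every admissible mode other than $m$.

Let $\Psi_t=\psi_m(Rr,t)\cos m\vartheta$. If $\mathcal L(\dot W,\dot q)=\dot\mu\Psi_t$ in mode $m$, Green's identity gives

$$\dot\mu\,\|\Psi_t\|_2^2=-\pi\gamma RN(t,R^2,0)\,\psi_m(R,t).\tag{9}$$

*Reduction to one equation.* Consider the following system for $(W,q,\mu)$:

$$\mathcal F(t,W,q)=\mu\Psi_t,\qquad \text{the coefficient of }z^{m+1}\text{ in }\Phi\text{ equals }\epsilon .$$

Its linearization at $\epsilon=0$ has index zero. It is also injective. Indeed, $\gamma=0$ in mode $m$ gives $\dot\mu=0$ by (9), and then $\Psi=0$ by (8).

The implicit function theorem solves the system for small $\epsilon$, uniformly and continuously in $t\in I$. The derivative in $\epsilon$ at zero lies in mode $m$ and has $\gamma=1$, which gives (7). By (9), $\mu(t,\epsilon)$ has opposite signs at the two ends of $I$ when $\epsilon>0$ is small. So it vanishes at an interior point.

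*The boundary.* By (7), $\Phi$ is univalent and the curvature of $\partial\Omega$ is

$$R^{-1}+(m^2-1)R^{-2}\epsilon\cos m\vartheta+o(\epsilon).\tag{10}$$

This is positive. Since $m$ is odd, it takes different values at the points $\Phi(\pm1)$, which have opposite normals. So there is no center of symmetry.

Finally, we use the theorem of Kinderlehrer and Nirenberg [13]. If a $C^2$ solution of an analytic elliptic equation has zero Cauchy data on a $C^1$ boundary, and the zero function fails to satisfy the equation there, then the boundary is analytic. Analytic regularity for the Dirichlet problem then applies to $w$. □

THEOREM 5.2. *Let $f(x)=e^{-|x|^2}$. There is an analytic aperture with positive curvature, no center of symmetry and asymmetric rim, for which $\mathcal K[0]$ contains a nonconstant analytic function.*

*Proof.* Take $N=e^{-t|x|^2}-w$ and $m=3$. Problem (6) has a radial solution on the disc of radius $R$ exactly when

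$$E(t,R):=\int_0^Re^{-tr^2}J_0(r)\,r\,dr=0 .$$

Let $j=6.38\ldots$ be the first positive zero of $J_3$. It lies between the first two positive zeros of $J_1$, and between the second and third zeros of $J_0$. Hence $E(0,j)=jJ_1(j)<0$ and $J_0(j)>0$.

For large $t$ we have $E(t,j)>0$. So the analytic function $E(\cdot,j)$ changes sign at an isolated zero $t_*>0$. Since $\partial_RE>0$ there, the equation $E=0$ defines $R_t$ near $t_*$, and $R_t-j$ changes sign.

The functions $\psi_k$ are multiples of $J_k$. For $k\ge6$, $J_k$ has no zero in $(0,9]$. So Lemma 5.1 applies on a small interval about $t_*$.

The resulting solution, extended by zero, satisfies $(\Delta+1)w=e^{-t|x|^2}\chi_\Omega$. Thus $e^{t|x|^2}w$ is a nonconstant null vector at $\phi=0$. By (7) and (10), both the illumination and the radius of curvature are smaller at $\Phi(1)$ than at $\Phi(-1)$. This gives (a). A dilation reduces $t$ to $1$. □

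THEOREM 5.3. *Let $f\equiv1$ and $\eta>0$. There are an analytic aperture with positive curvature and no center of symmetry, and a nonconstant phase $\phi$ analytic on $\bar\Omega$, such that*

$$\sup|\phi|<\eta\qquad\text{and}\qquad G[\phi]=G[-\phi].$$

*Proof.* Take

$$N(t,w)=\sqrt{(1-t)(1-tw^2)}-(1-t)w.\tag{11}$$

Lemma A.2 verifies the hypotheses of Lemma 5.1 on an interval $[0,t_1]$, with $\sqrt t\,|w_t|$ as small as we please. Let $w$ be the resulting solution, for which $t>0$, and put $\phi=\arcsin(\sqrt t\,w)$. This phase is small. It is nonconstant, because $w$ vanishes on the boundary but not identically.

Extend $w$ by zero. By (6) and (11),

$$\Big(\Delta+1-t\pm i\sqrt{t(1-t)}\Big)w=\sqrt{1-t}\;e^{\pm i\phi}\chi_\Omega\qquad\text{in }\mathbb R^2 .$$

The two symbols are complex conjugates on $\mathbb R^2$. So the two Fourier transforms have equal moduli. □

We leave two questions about $f\equiv1$ undecided. The first is whether a uniformly lit asymmetric barrel, such as a trapezoid, determines every smooth phase. The second is whether $\mathcal K[0]$ can contain a nonconstant function on a uniformly lit asymmetric oval. A solution of Schiffer's problem, $\Delta w+\lambda w=1$ with zero Cauchy data, would give one. Convex Schiffer domains other than discs are now known [10], and one without a center of symmetry would answer the second question.

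## A. Appendix: asymptotic estimates

LEMMA A.1. *Suppose that $\Omega$ has a corner and no two parallel sides. Let $u$ be smooth and nowhere zero on $\bar\Omega$. Then $L(\eta)=\int_\Omega ue^{-\eta\cdot x}dx$ does not vanish identically on any algebraic curve in $\mathbb C^2$.*

*Proof.* Put the corner at the origin, and let $e_1,e_2$ span its tangent cone $C$. Choose a branch of the curve at infinity, with limiting direction $\omega$. We find points of the branch at which $L\ne0$.

Suppose that $\omega$ is not a multiple of a real vector. After multiplying it by a scalar, we may assume that $\operatorname{Re}\omega\cdot e_j>0$ for both $j$. The branch contains points $\eta=T(\omega+o(1))$ with $T\to+\infty$. Along them, dominated convergence gives

$$T^2L(\eta)\to u(0)\int_Ce^{-\omega\cdot x}dx\ne0 .$$

Otherwise, choose real coordinates in which $\eta=(\sigma,\tau)$ and $\sigma=o(\tau)$ on the branch. By Puiseux's theorem, either $\sigma$ has a finite limit, or $\sigma\sim c\tau^\alpha$ with $c\neq0$ and rational $\alpha\in(0,1)$. All determinations of the power occur on the branch.

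*Case 1: $\sigma$ has a finite limit $\sigma_\infty$.* One of the two horizontal faces is a single point $p$. Let $\tau\to\pm\infty$ through real values, so that the normalized measure $e^{-\tau x_2}dx$ concentrates at $p$. Then

$$L\Big/\int_\Omega e^{-\tau x_2}dx\to u(p)e^{-\sigma_\infty p_1}\ne0 .$$

*Case 2: $\sigma\sim c\tau^\alpha$, and neither $e_j$ is horizontal.* Choose a real vector $\nu$ with $\nu\cdot e_j>0$ and $\nu_1\ne0$. Take $\tau=\pm iT+\kappa T^\alpha$, with $\kappa$ real. The possible limits $c'$ of $T^{-\alpha}\sigma$ have arguments that advance in steps of $\alpha\pi<\pi$. So we can arrange that $\operatorname{Re}c'$ has the sign of $\nu_1$. With $\kappa=\nu_2\operatorname{Re}c'/\nu_1$, we obtain

$$|e^{-\eta\cdot x}|\le e^{-\gamma T^\alpha|x|}\quad\text{on }C,\qquad\text{for some }\gamma>0.$$

Cutting $u$ off to a small neighborhood of the corner therefore causes an exponentially small error. Two integrations by parts in $x_2$ give

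$$L=\tau^{-1}\oint_{\partial\Omega}ue^{-\eta\cdot x}dx_1+o(\tau^{-2}).$$

Near the corner, the two boundary arcs are graphs $x_1=g_j(x_2)$, with $g_j'$ of bounded variation. Integrate by parts once on each arc. The remainders are integrals of $e^{-\eta\cdot x}$ against measures dominated by a constant times $|\tau|^{-1}(|dg_j'|+dx_2)$. They are $o(\tau^{-1})$ by dominated convergence. Thus

$$\tau^2L\to\pm u(0)\big(g_1'(0)-g_2'(0)\big)\ne0 .$$

*Case 3: $\sigma\sim c\tau^\alpha$, and one $e_j$ is horizontal.* A linear change of coordinates makes $C$ the first quadrant and preserves the form of the branch. For $\tau>0$, some determination satisfies $\operatorname{Re}\sigma\ge\gamma|\sigma|$, unless $\alpha=\frac12$ and $c$ is imaginary. We leave that exception to Case 4.

Let $x_2=g(x_1)$ be the lower boundary near the corner. Put $\Omega'=\{0<x_1<\delta,\ x_2>g(x_1)\}$, with $\delta$ small. The decreasing function $e^{-\tau g}\chi_{(0,\delta)}$ is the tail of a positive measure $\mu$. Hence

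$$\Big|\int_{\Omega'}e^{-\eta\cdot x}dx\Big|=\frac1{\tau|\sigma|}\Big|\int(1-e^{-\sigma s})\,d\mu\Big|\ge\frac1{\tau|\sigma|}\int(1-e^{-s\operatorname{Re}\sigma})\,d\mu\ge\gamma\int_{\Omega'}|e^{-\eta\cdot x}|\,dx .$$

The last integral is at least a constant times $\tau^{-2}$. Outside any fixed neighborhood of the origin, the mass of $|e^{-\eta\cdot x}|$ in the quadrant is exponentially small. Within a sufficiently small neighborhood, $\Omega\subset\Omega'$ and $\Omega'\setminus\Omega\subset\{x_1\le\epsilon x_2\}$. The latter sector has mass at most $\epsilon\tau^{-2}$. Consequently

$$L=(u(0)+o(1))\int_{\Omega'}e^{-\eta\cdot x}dx\ne0 .$$

*Case 4: $\sigma^2\sim-c_1\tau$ with $c_1>0$.* The function $t=\sigma/\tau$ takes all small positive values on the branch. At these points $\tau\sim-c_1t^{-2}$. Put

$$\ell(x)=\max_{y\in\bar\Omega}(ty_1+y_2)-(tx_1+x_2).$$

Then $L$ is a nonzero multiple of $\int_\Omega ue^{\tau\ell}dx$.

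By convexity, $k^2\int_\Omega e^{-k\ell}dx$ is nondecreasing in $k>0$. So the mean of $|\operatorname{Re}\tau|\,\ell$ is at most $2$ under the probability measure proportional to $|e^{\tau\ell}|\,dx$. Since $\operatorname{Im}\tau=o(|\tau|)$, the factor $e^{i\ell\operatorname{Im}\tau}$ tends to $1$ in probability.

Let $p$ be the right endpoint of the top face of $\Omega$. We have $\ell(x)\ge t(p_1-x_1)+p_2-x_2$ and $t|\tau|\to\infty$. So the probability measure concentrates at $p$, and the normalized integral tends to $u(p)\ne0$. □

LEMMA A.2. *Let $N$ be given by* (11). *For every $\eta>0$, there are an odd $m$, an interval $I=[0,t_1]$, and radial solutions satisfying the hypotheses of Lemma 5.1, with $\sqrt t\,|w_t|<\eta$.*

*Proof.* We use a large parameter $R$. All constants are independent of $R$ and $t$. The standard facts about Bessel functions that we need are in [19].

*Step 1: a near coincidence of zeros.* Put $\beta=\pi/8$. Let $R=(k+\frac14)\pi+O(1/k)$ be the $k$th positive zero of $J_1$, with $k$ odd. Then $J_0(R)<0$ and $J_0(R)^2\sim2/(\pi R)$.

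For irrational $\xi$ and any real $y$, there are infinitely many positive integers $n$ with $\operatorname{dist}(n\xi-y,\mathbb Z)<3/n$ [11, Theorem 440]. Since $\sin\beta$ is irrational, there are arbitrarily large such $R$ with

$$R\sin\beta\equiv 7\pi/8+O(1/R)\pmod\pi .$$

Choose $m\equiv1\pmod 8$ with $m=R\cos\beta+R^{1/8}+O(1)$. For $|r-R|\le1$, Debye's formula gives

$$J_m(r)=(2/\pi)^{1/2}(r^2-m^2)^{-1/4}\big(\cos\Theta(r)+O(1/R)\big),\qquad \Theta=\sqrt{r^2-m^2}-m\arccos\frac mr-\frac\pi4 .$$

Expanding in $m$ about $R\cos\beta$, we find

$$\Theta(R)=R\sin\beta-m\beta-\frac\pi4+\frac{(1+o(1))R^{-3/4}}{2\sin\beta}\equiv\frac\pi2+\frac{(1+o(1))R^{-3/4}}{2\sin\beta}\pmod\pi .$$

Also $\Theta'\to\sin\beta$. Thus $J_m$ has a zero at $R-\delta$, where $\delta>0$ and $\delta\asymp R^{-3/4}$.

*Step 2: the radial solutions.* Put

$$A_0=1/|J_0(R)|\asymp R^{1/2},\qquad t_1=4\sqrt3\,\delta/A_0\asymp R^{-5/4}.$$

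For $0\le t\le t_1$ and $A_0/2\le A\le2A_0$, let $w=1+AZ$ be the radial solution of $\Delta w=N$ with $Z(0)=1$. Set $\kappa=tA=O(\delta)$, and use the norm

$$\|Z\|=\sup_{0\le r\le R+1}(1+r)^{1/2}(|Z|+|Z'|).$$

We have $N(t,1)=0$, $N_w(t,1)=-1$, and $N_{ww}=-t\sqrt{1-t}\,(1-tw^2)^{-3/2}$. As long as $\|Z\|$ stays bounded, it follows that $tw^2=O(R^{-1/4})$ and

$$\Delta Z+Z=-\tfrac\kappa2Z^2\Big(1+O\Big(\frac{tR}{1+r}\Big)\Big).$$

The solution operator of $\Delta+1$ with zero initial data is

$$\mathcal GF(r)=\frac\pi2\int_0^r\big(Y_0(r)J_0(s)-J_0(r)Y_0(s)\big)F(s)\,s\,ds .$$

It satisfies

$$\|\mathcal GF\|\le C\Big(\sup_{[0,1]}|F|+\int_1^{R+1}s^{1/2}|F|\,ds\Big).$$

Moreover $\|\mathcal G(J_0^2)\|\le C$, because the oscillatory integrals $\int_0^\infty J_0^3s\,ds$ and $\int_0^\infty Y_0J_0^2s\,ds$ converge. Therefore

$$\big\|Z-J_0+\tfrac\kappa2\mathcal G(J_0^2)\big\|\le C\kappa\big(R^{1/2}\|Z-J_0\|+tR\big).$$

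Both $\kappa R^{1/2}$ and $tR$ are $O(R^{-1/4})$. A continuation argument shows that $Z$ exists on $[0,R+1]$, and that

$$\|Z-J_0\|\le C\kappa,\qquad\big\|Z-J_0+\tfrac\kappa2\mathcal G(J_0^2)\big\|\le C\kappa R^{-1/4}.\tag{12}$$

Now $J_0'(R)=0$, and the Wronskian gives $Y_0'(R)\sim J_0(R)$. Also $\int_0^\infty J_0^3s\,ds=2/(\pi\sqrt3)$ [19, §13.46]. So (12) yields

$$Z'(R)=-(1+o(1))\frac{\kappa J_0(R)}{2\sqrt3}.$$

On $|r-R|\le1$ we have $Z''=-(1+o(1))J_0$. Hence $Z'$ has exactly one zero in this interval, namely

$$\tilde R=R-(1+o(1))\frac{\kappa}{2\sqrt3}.$$

Write $N_w=-(1+V)$ along $w$. By Taylor's formula and (12),

$$|V|+|V'|\le C\kappa(1+r)^{-1/2},\qquad |V-\kappa J_0|\le C\kappa R^{-5/4}\quad\text{for }r\ge R/2.\tag{13}$$

The function $\psi_0=\partial w/\partial A$ satisfies $\psi_0=J_0-\mathcal G(V\psi_0)$. Thus $\|\psi_0-J_0\|=o(1)$, and $\psi_0(\tilde R)\sim J_0(R)\ne0$.

The value $w(\tilde R)=1-(1+o(1))A/A_0$ has derivative $\psi_0(\tilde R)$ with respect to $A$. It therefore vanishes for a unique $A=A(t)\sim A_0$, which depends continuously on $t$. This defines $w_t$ and $R_t=\tilde R$, with

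$$R_0=R,\qquad R_{t_1}=R-(2+o(1))\delta,\qquad \sqrt t\,|w_t|=O(R^{-1/8}).\tag{14}$$

We have just checked the condition on $\psi_0$. For modes $k\ge2m$, we have $k^2/r^2>1+V$ on $(0,R+1]$, so $\psi_k$ is positive and increasing.

*Step 3: the zero of $\psi_m$ hardly moves.* For $0\le s\le1$, let $y\sim r^{m+1/2}$ solve

$$y''+My=0,\qquad M=M_0+sV,\qquad M_0=1-(m^2-\tfrac14)r^{-2}.$$

At $s=0$, $y$ is a multiple of $\sqrt r\,J_m$. At $s=1$ it is $\sqrt r\,\psi_m$. Let $j(s)$ be the zero that starts at $j(0)=R-\delta$. While it remains in $[R-1,R+1]$, differentiation of the equation in $s$ gives

$$j'(s)=-\frac1{y'(j)^2}\int_0^jVy^2\,dr.\tag{15}$$

On $(0,3R/4]$ we have $M\le-\frac14$. So $y$ is increasing there, and grows exponentially beyond $R/2$. In particular, for some $\gamma>0$,

$$\int_0^{R/2}y^2\,dr\le e^{-\gamma R}\int_0^jy^2\,dr.\tag{16}$$

For any smooth $p$, differentiating $p''y^2-2p'yy'+2p(y'^2+My^2)$ gives

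$$\int_0^j(p'''+4Mp'+2M'p)\,y^2\,dr=2p(j)\,y'(j)^2.\tag{17}$$

First take $p=r$. The factor in parentheses is $4+4sV+2srV'=4+o(1)$. Hence $\int_0^jy^2\le CR\,y'(j)^2$.

Next take $p=J_1/(4M_0-1)$. This is legitimate because $M_0\le\sin^2\beta+o(1)<\frac14$. On $[R/2,j]$, the function $1/(4M_0-1)$ is bounded and its derivatives are $O(1/R)$. Also $J_1'=J_0+O(R^{-3/2})$ and $J_1'''=-J_0+O(R^{-3/2})$ there. Together with (13), this shows that the factor in (17) is $J_0+O(R^{-3/2})$ on $[R/2,j]$. On $(0,R/2]$ it is bounded by a power of $R$, so (16) applies. Since $p(j)=O(R^{-1/2})$, we obtain

$$\Big|\int_0^jJ_0\,y^2\,dr\Big|\le CR^{-1/2}y'(j)^2 .$$

Combining this with (13), (15) and (16) gives $|j'(s)|\le C\kappa R^{-1/4}$.

Thus, uniformly for $t\in[0,t_1]$, the function $\psi_m(\cdot,t)$ has a simple zero at $R-\delta+o(\delta)$. It has no other zero in $[R-1,R+1]$, because $M\le1$. In particular, the sign of $\psi_m(R-1,t)$ does not depend on $t$. By (14), $R_t$ lies to the right of the zero when $t=0$, and to its left when $t=t_1$. Hence $\psi_m(R_t,t)$ has opposite signs at the two ends of $I$. □

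## REFERENCES

[1] Bianchi, G., *The covariogram and Fourier–Laplace transform in $\mathbb C^n$,* Proc. London Math. Soc. **113** (2016), 1–23.

[2] Blåsten, E., *Nonradiating sources and transmission eigenfunctions vanish at corners and edges,* SIAM J. Math. Anal. **50** (2018), 6255–6270.

[3] Brames, B.J., *Unique phase retrieval with explicit support information,* Opt. Lett. **11** (1986), 61–63.

[4] Brown, L., Schreiber, B.M., and Taylor, B.A., *Spectral synthesis and the Pompeiu problem,* Ann. Inst. Fourier **23** (1973), 125–154.

[5] Cao-Labora, G., and de Dios Pont, J., *Counterexamples to Schiffer's conjecture,* preprint, 2026.

[6] Chimitt, N., Almuallem, A., Guo, Q., and Chan, S.H., *Wavefront estimation from a single measurement: uniqueness and algorithms,* arXiv:2504.09395.

[7] Colbrook, M.J., and Stepaniants, G., *A computer-assisted counterexample to the planar Pompeiu and Schiffer conjectures,* preprint, 2026.

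[8] Dobson, D.C., *Phase reconstruction via nonlinear least-squares,* Inverse Problems **8** (1992), 541–557.

[9] Enciso, A., Fernández, A.J., Ruiz, D., and Sicbaldi, P., *A Schiffer-type problem for annuli with applications to stationary planar Euler flows,* Duke Math. J. **174** (2025).

[10] Guo, J., *Convex counterexamples to the Schiffer and Pompeiu conjectures in dimensions 2–18, 20, and 21,* arXiv:2609.35419.

[11] Hardy, G.H., and Wright, E.M., *An Introduction to the Theory of Numbers,* fifth edition, Oxford University Press, 1979.

[12] Hörmander, L., *The Analysis of Linear Partial Differential Operators I, II,* Springer, Berlin, 1983.

[13] Kinderlehrer, D., and Nirenberg, L., *Regularity in free boundary problems,* Ann. Scuola Norm. Sup. Pisa (4) **4** (1977), 373–391.

[14] Klibanov, M.V., *On the recovery of a 2-D function from the modulus of its Fourier transform,* J. Math. Anal. Appl. **323** (2006), 818–843.

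[15] Klibanov, M.V., Sacks, P.E., and Tikhonravov, A.V., *The phase retrieval problem,* Inverse Problems **11** (1995), 1–28.

[16] Martinache, F., *The asymmetric pupil Fourier wavefront sensor,* Publ. Astron. Soc. Pacific **125** (2013), 422–430.

[17] Novikov, R.G., and Xu, T., *On non-uniqueness of phase retrieval in multidimensions,* J. Fourier Anal. Appl. **32** (2026), article 26.

[18] Novikov, R.G., and Xu, T., *On phase retrieval for continuous and discrete Fourier transforms,* arXiv:2604.25662.

[19] Watson, G.N., *A Treatise on the Theory of Bessel Functions,* second edition, Cambridge University Press, 1944.

[20] Wheeler, M.H., *Non-symmetric solutions to an overdetermined problem for the Helmholtz equation in the plane,* preprint, 2025.
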